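\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Multi-Goal Task Assignment and Path Finding\\ Is NP-Hard in a Single Corridor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-goal task assignment and path finding (MG-TAPF) problem in a corridor, that is, on a path graph. There, the task assignment is forced, no agent has a choice of routes, and instances with one goal location per task are trivial. We prove that two goal locations per task already make both flowtime and makespan minimization NP-hard. If the number of goal locations per task is unbounded, then neither objective has a polynomial-time constant-factor approximation unless P $=$ NP, and both are NP-hard even with only two unoccupied locations. For corridors with at most $K$ goal locations per task, we give a polynomial-time algorithm under which every agent finishes within $8K$ times its finish time in any solution.
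\end{abstract}

\section{Introduction}

In the multi-agent path finding (MAPF) problem \cite{stern}, agents move on a graph to given goal locations without colliding. Robots that transport goods have to stop at several locations, and one also has to decide which robot does which job. Zhong, Li, Koenig and Ma \cite{zhong} capture both aspects in the multi-goal task assignment and path finding (MG-TAPF) problem, where each task is a sequence of goal locations. They prove that it is NP-hard with two goal locations per task.

In their reduction, the first goal location of each task is the start location of an agent. It serves only to tie the task to that agent, and the hardness is then inherited from MAPF. We ask whether goal sequences are a source of hardness in their own right. \emph{Is MG-TAPF hard even on graphs where task assignment and single-goal path finding are both trivial?}

The natural test case is a corridor, such as a narrow warehouse aisle or a rail shared by several shuttles. Agents cannot pass each other, so at most one assignment is feasible. With one goal location each, they can all drive straight to their goals at the same time. With a pickup and a delivery location each, the only remaining decision is when each agent makes its pickup. We show that this decision is NP-hard.

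\subsection{Background and Related Work}

\noindent\textbf{MAPF:} MAPF is NP-hard for flowtime and makespan minimization \cite{yu}. On general graphs, the makespan is NP-hard to approximate within any factor below $4/3$ \cite{ma16}, a bound later raised to $3/2$ \cite{tan}. Makespan minimization is NP-hard on trees \cite{fioravantes}, and Geft \cite{geft} recently proved both objectives NP-hard on subdivided stars. These results need a vertex of degree at least three and cannot extend to corridors unless P $=$ NP.

\noindent\textbf{TAPF and MG-TAPF:} With single-goal tasks that can be assigned freely, the makespan can be minimized in polynomial time \cite{flow}. Ma \cite{ma26} recently proved flowtime minimization NP-hard on general graphs. For MG-TAPF with two goal locations per task, Zhong et al.\ \cite{zhong} prove NP-hardness for the flowtime and $(4/3-\epsilon)$-inapproximability for the makespan, also on general graphs. We know of no earlier hardness result for MG-TAPF in corridors.

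\noindent\textbf{Vehicles on a Line:} Gellert and K\"onig \cite{gellert} prove NP-hardness for non-crossing vehicles when the planner also distributes the transport requests among them and orders the requests. Adamson et al.\ \cite{adamson} give an optimal algorithm on paths for unordered single-location jobs of equal duration. Closest to our setting, Briskorn and Angeloudis \cite{briskorn} fix the job sequence of each crane and solve the case of two cranes in polynomial time. In our problem, the sequences are also fixed, but the number of agents is part of the input.

\subsection{Contributions}

We prove that MG-TAPF in a corridor is NP-hard for flowtime and makespan minimization even if every task has exactly two goal locations (Theorem~\ref{thm:two}). This strengthens the NP-hardness theorem of \cite{zhong} from general graphs to paths. The number two is optimal, since the case of one goal location is trivial.

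For tasks of unbounded length, we rule out every constant approximation factor in corridors unless P $=$ NP, and we prove NP-hardness with only two unoccupied locations (Theorem~\ref{thm:long}).

Finally, we give an $8K$-approximation algorithm for corridors with at most $K$ goal locations per task (Theorem~\ref{thm:approx}). Long tasks are thus necessary for the inapproximability result.

\section{Problem Definition}

We use the model of \cite{zhong}. An instance consists of a graph, $m$ agents $a_1,\dots,a_m$ with distinct start locations, and $m$ tasks, each of which is a sequence of at most $K$ goal locations. In each timestep, an agent waits or moves along an edge. Two agents collide if they occupy the same location at the same time or swap locations. A \emph{solution} assigns the tasks to the agents one-to-one and gives collision-free paths on which each agent visits the goal locations of its task in order and eventually stays at the last one. The \emph{finish time} $T_i$ is the earliest time from which $a_i$ stays there. The \emph{flowtime} is $\sum_iT_i$, and the \emph{makespan} is $\max_iT_i$.

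A \emph{corridor} is an explicitly given path with locations $1,\dots,m+h$. Thus, $h$ locations are unoccupied at any time.

\subsection{Levels}

Number the agents from left to right. If $a_i$ is at location $v$ at time $t$, its \emph{level} is $z_i(t)=v-i$. Paths are collision-free if and only if they preserve the strict order of the agents, that is,
\begin{equation}\label{eq:order}
0\le z_1(t)\le z_2(t)\le\dots\le z_m(t)\le h\qquad\text{for all }t.
\end{equation}
In a solvable instance, the final goal locations are therefore distinct, $a_i$ gets the task with the $i$th of them from the left, and all goals of $a_i$ have levels in $[0,h]$. We assume these conditions from now on.

An instance is then a list of agents with nondecreasing start levels $s_i$, nondecreasing final levels $d_i$, and arbitrary intermediate goal levels. Conversely, every such list of integers describes a corridor instance after a common translation. Agents may share a level, so we can duplicate an agent of an instance or delete an agent from a solution.

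\subsection{Timetables}

Write down the start level and the goal levels of an agent, and merge equal consecutive entries. An interior local maximum of this sequence is a \emph{peak}, and an interior local minimum is a \emph{valley}. Both are \emph{turns}, and $p(e)$ denotes the level of turn $e$. A peak $e$ of $a_i$ and a valley $f$ of $a_j$ \emph{conflict} if $i<j$ and their \emph{gap} $p(e)-p(f)$ is positive.

A \emph{timetable} gives each turn $e$ an integer time $t(e)$ such that:
\begin{itemize}
\item[(T1)] The first turn $e$ of $a_i$ has $t(e)\ge|p(e)-s_i|$, and consecutive turns $e,e'$ of $a_i$ have $t(e')-t(e)\ge|p(e')-p(e)|$.
\item[(T2)] The times of conflicting turns differ by at least their gap.
\end{itemize}
A turn $e$ of $a_i$ \emph{displaces} $a_j$ if it is a peak with $i\le j$ and $p(e)>d_j$, or a valley with $i\ge j$ and $p(e)<d_j$. In particular, each agent is displaced by its own last turn. Let
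\begin{equation}\label{eq:F}
F_j=\max\Bigl(\{|s_j-d_j|\}\cup\{t(e)+|p(e)-d_j| : e\text{ displaces }a_j\}\Bigr).
\end{equation}
Separation constraints like (T2) are familiar from crane scheduling \cite{bierwirth}. The next lemma shows that they describe our problem exactly. Its proof uses the envelope construction for Lipschitz extensions \cite{mcshane}.

\begin{lemma}\label{lem:time}
Every solution yields a timetable with $F_j\le T_j$ for all $j$. Every timetable yields a solution with $T_j\le F_j$ for all $j$.
\end{lemma}

\begin{proof}
Given a solution, let $t(e)$ be the time at which $e$ is visited. Then (T1) holds. If $e$ is a peak of $a_i$ and $i\le j$, then $z_j(t(e))\ge p(e)$ by \eqref{eq:order}. The symmetric statement holds for valleys. Since $z_j$ changes by at most one per timestep, (T2) and $F_j\le T_j$ follow.

Given a timetable, let $\mathrm{lo}_j(t)$ be the maximum of $p(e)-|t-t(e)|$ over all peaks of $a_1,\dots,a_j$. Let $\mathrm{hi}_j(t)$ be the minimum of $p(f)+|t-t(f)|$ over all valleys of $a_j,\dots,a_m$. Empty maxima and minima are $-\infty$ and $+\infty$. Conditions (T1) and (T2) give $\mathrm{lo}_j\le\mathrm{hi}_j$. Let $\bar z_j$ move from $s_j$ to $d_j$ at full speed and then stay there, and set
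\[
z_j=\min\bigl(\mathrm{hi}_j,\max(\mathrm{lo}_j,\bar z_j)\bigr).
\]
All three ingredients are nondecreasing in $j$ and change by at most one per timestep. Moreover, $\mathrm{lo}_j\le h$ and $\mathrm{hi}_j\ge0$. Thus, the $z_j$ are paths that satisfy \eqref{eq:order}.

By (T1), $\mathrm{lo}_j(0)\le s_j\le\mathrm{hi}_j(0)$, so $z_j(0)=s_j$. For $t\ge F_j$, we have $\mathrm{lo}_j(t)\le d_j=\bar z_j(t)\le\mathrm{hi}_j(t)$, so $z_j(t)=d_j$. Finally, $a_j$ is at or above each of its peaks, and at or below each of its valleys, at the scheduled time. It therefore traverses the monotone stretches of its goal sequence one after another and visits all goals in order.
\end{proof}

A timetable always exists, since the times can be spread far apart. With one goal per task, there are no turns, and all agents achieve $T_j=|s_j-d_j|$ simultaneously.

\subsection{Example}

Consider four locations, agents at locations 2 and 3, and tasks $\langle3,2\rangle$ and $\langle2,3\rangle$. Both agents start and end at level 1. Agent $a_1$ has a peak at level 2, and $a_2$ has a valley at level 0. Each would need two timesteps on its own. However, the turns conflict with gap 2, so one of them takes place at time 3 or later. It displaces both agents, and the optimal flowtime is 8.

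\section{Complexity}

\begin{theorem}\label{thm:two}
MG-TAPF in a corridor is NP-hard to solve optimally for flowtime minimization and for makespan minimization, even if every task has exactly two goal locations.
\end{theorem}

We first encode a Boolean formula as a system of numerical constraints. We then build a corridor instance in which the unknowns are the delays of certain turns.

\subsection{Threshold Systems}

A \emph{threshold system} has parameters $N\ge1$, $n\ge2$ and $Z=5n$. For $1\le r\le N$ and $1\le k\le n$, it has integers $\theta_{r,k}\in[-1,Z]$ and $\varphi_{r,k}\in[0,Z+1]$, where $\theta_{r,n}=0$ and $\varphi_{r,n}=Z+1$. Its unknowns are reals $y_{r,k}\ge0$ for $1\le k\le n$ and $x_{r,k}\le Z$ for $0\le k\le n$. Its constraints, for $1\le k\le n$, are:
\begin{itemize}
\item[(S1)] If $y_{r,k}>\theta_{r,k}$, then $x_{r,k}\ge\varphi_{r,k}$.
\item[(S2)] If $r<N$, then $y_{r+1,k}\ge x_{r,j}$ for all $j\ge k$.
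\item[(S3)] If $r<N$, then $y_{r+1,k}\ge x_{r,k-1}$ or $x_{r,k-1}\ge y_{r+1,k}+2$.
\end{itemize}
A solution is \emph{normal} if all values are integers in $[0,Z]$ and $x_{r,0}=Z$ and $y_{r,n}=0$ for all $r$.

We reduce from planar monotone 3-SAT, which is NP-complete \cite{deberg}. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing in which the variables are disjoint segments of a horizontal line. Clauses are horizontal segments, the positive ones on one side of the line and the negative ones on the other, and vertical \emph{legs} join them to their variables.

\begin{lemma}\label{lem:system}
From such a formula, one can construct in polynomial time a threshold system that has a normal solution if the formula is satisfiable and no real solution otherwise.
\end{lemma}

\begin{proof}
Number the legs $1,\dots,n-1$, variable by variable from left to right. Within a variable, list first its negative and then its positive legs, each from left to right. We call these numbers \emph{tracks}. The \emph{span} of a clause is the interval from its lowest to its highest track. By planarity, two clauses of the same sign either have disjoint spans, or the span of one lies strictly between two consecutive tracks of the other.

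\emph{A Boolean network.} We build a sequence of layers. Each layer has an input bit $I_k$ and an output bit $O_k$ on each track. Its tracks are partitioned into gates, which impose the following implications:
\begin{itemize}
\item a \emph{wire} on $k$: $I_k\Rightarrow O_k$;
\item a \emph{fork} on $k,k+1$: $I_{k+1}\Rightarrow O_{k+1}$ and $I_k\vee I_{k+1}\Rightarrow O_k$;
\item a \emph{choice} on $k,k+1$: $I_k\wedge I_{k+1}\Rightarrow O_k\vee O_{k+1}$.
\end{itemize}
On each track, a link joins the output $O$ of a layer to the input $I$ of the next. It is a \emph{pass} ($O\Rightarrow I$), a \emph{set} ($I$ is true), a \emph{clear} ($O$ is false) or \emph{void} (no condition).

A \emph{signal} is carried along a track by wires and pass links. Tracks without a signal are \emph{free} and have wires and void links. A fork moves a signal from track $k+1$ to a free track $k$ if we drop its upper output. Each operation below gets its own layer, with a layer of wires before and after it.
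\begin{enumerate}
\item Process the positive clauses in order of decreasing span length. The span of the current clause is then free. Start a true signal on its highest track with a set link. Whenever this signal is on a track $k$ of the clause other than the lowest, apply a choice on $k-1,k$ with $I_{k-1}$ set. Leave $O_k$ as a signal on track $k$, and move $O_{k-1}$ down to the next track of the clause. In the end, each track of the clause has a signal, and at least one of them must be true.
\item For each variable, start an unconstrained signal on each of its negative tracks. Apply forks to all adjacent pairs of its tracks from top to bottom. Then drop the signals on its positive tracks. A true signal on a positive track thus forces true signals on all negative tracks of the variable.
\item Process the negative clauses in order of increasing span length. The only signals in the span of the current clause are then its own. Move the highest one down until it is just above the next one, say on track $k$. Apply a choice on $k,k+1$ and clear $O_{k+1}$, so that the conjunction of the two signals implies $O_k$. Repeat until one signal remains, and clear it. The signals of the clause thus cannot all be true.
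\end{enumerate}
Suppose that the network is satisfied. Make a variable true if and only if one of its positive tracks has a true signal after Phase 1. This satisfies the positive clauses by Phase 1 and the negative clauses by Phases 2 and 3.

Conversely, take a satisfying assignment of the formula. Give the signal of each leg the value of its variable. Give the moving signal the disjunction of the remaining variables of the clause in Phase 1, and the conjunction of the variables collected so far in Phase 3. The unused bits of a fork copy its used bits, and unused wires are false. This satisfies the network, and \emph{all four bits of every fork agree}.

\emph{From bits to numbers.} Let there be $N-1$ layers. In layer $r$, we read $I_k$ as $x_{r,k}\ge\iota_k$ and $O_k$ as $y_{r+1,k}\ge\omega_k$, with thresholds that depend on the gate. For a gate with lowest track $k$, let $b=5(n-k)$. All thresholds of a wire or fork equal $b$. A choice has
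\[
\iota_{k+1}=b-2,\qquad \iota_k=\omega_{k+1}=b-1,\qquad \omega_k=b.
\]
The link on track $k$ between layers $r-1$ and $r$ determines $(\theta_{r,k},\varphi_{r,k})$. If $\omega$ and $\iota$ are the thresholds at its ends, this pair is $(\omega-1,\iota)$ for a pass, $(-1,\iota)$ for a set, $(\omega-1,Z+1)$ for a clear and $(Z,0)$ for a void link. Rows $1$ and $N$ use void links.

Take a real solution, and omit the row indices. Its bits satisfy the links by (S1), $y\ge0$ and $x\le Z$. They satisfy the wires and forks by (S2). If both inputs of a choice are true, then (S3) and (S2) give
\[
y_{k+1}\ge x_k\ge b-1\qquad\text{or}\qquad y_k\ge x_k\ge y_{k+1}+2\ge x_{k+1}+2\ge b.
\]
One output is thus true. Hence the network, and therefore the formula, is satisfiable.

Conversely, take bits that satisfy the network and agree at every fork. Give each unknown its threshold as its value if its bit is true, and its threshold minus one otherwise. Set $x_{r,0}=Z$, and set all remaining unknowns to 0. Then (S1) holds, and (S2) holds within each gate. Within a gate, (S3) fails only at a choice with $I_k$ true and $O_{k+1}$ false. In that case, either $O_k$ is true and we raise $x_k$ to $b$, or $I_{k+1}$ is false and we lower $y_{k+1}$ to $b-3$. Either change restores (S3) and preserves (S1) and (S2).

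All values of a gate lie in $[b-3,b]$. They are thus at least two larger than those of all higher gates and of track $n$, and at least two smaller than $x_0=Z$. The remaining instances of (S2) and (S3) follow, and the solution is normal.
\end{proof}

\subsection{The Corridor Instance}

Fix a threshold system, and set $\theta_{r,0}=0$ and $\varphi_{r,0}=Z$. The \emph{basic instance} consists of blocks $1,\dots,N+1$ from left to right. Block $r\le N$ contains the agents
\[
B_0,\quad B_1,A_1,\ \dots,\ B_n,A_n,\quad D_0,C_0,\ \dots,\ D_n,C_n
\]
in this order, and block $N+1$ contains only $B_0$. There are $m_0=N(4n+3)+1$ agents. Each has one turn, which we denote by the name of the agent.

The idea is as follows. The delay of $A_k$ represents $y_{r,k}$, and the delay of $D_k$ represents $x_{r,k}$. Agent $B_k$ can turn near the beginning or near the end of the time horizon. If $A_k$ is delayed by more than $\theta_{r,k}$, only the early option remains. Then $B_k$ holds up $C_k$, which holds up $D_k$. The turns $A_k$ and $D_k$ both take place near the middle of the horizon. Many blocks can therefore be chained under one deadline $T$.

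Define
\begin{gather*}
u=Z+2,\qquad \eta=(N+2)Z,\qquad \Lambda=\eta+(n+2)u,\qquad \gamma=(2n+5)\Lambda,\qquad T=4m_0^2\gamma,\\
\tau_r=2r\gamma,\qquad \Delta_r=(T-\tau_r)/2,\qquad c_1=0,\qquad c_{r+1}=c_r+2\Delta_r-6\Lambda .
\end{gather*}
We have $\Delta_{r+1}=\Delta_r-\gamma$ and $\Delta_r\ge m_0^2\gamma\ge121N^2\gamma$. When we discuss block $r$, we omit the index $r$, measure levels relative to $c_r$, and mark objects of block $r+1$ with a prime. Let
\[
\sigma_k=-\tau+4k\Lambda+2ku-2\theta_k,\qquad \sigma^*=\tau-2(n+1)u,\qquad d^*=2\gamma-6\Lambda+2Z.
\]
The agents have the following levels.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
Agent & Start & First goal & Final goal\\ \hline
$B_0$ & $\sigma_0=-\tau$ & $0$ & $-2\Delta+2Z$ ($-2\Delta$ in block 1)\\
$B_k$, $k\ge1$ & $\sigma_k$ & $2k\Lambda-\theta_k$ & $0$\\
$A_k$ & $\sigma_k$ & $-\Delta+2k\Lambda$ & $0$ ($4n\Lambda$ if $k=n$)\\
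$D_k$ & $\sigma^*$ ($\sigma_n$ if $k=0$) & $\Delta+\gamma+(2k-4)\Lambda+2$ & $d^*$\\
$C_k$ & $\sigma^*$ & $(2k-1)\Lambda+2-ku-\varphi_k$ & $d^*$\\ \hline
\end{tabular}
\end{center}
The start levels are nondecreasing, because $\sigma_0<\dots<\sigma_n<0<4n\Lambda<\sigma^*<\tau$ and $B_0'$ starts at $2\Delta-6\Lambda-\tau-2\gamma>\tau$. So are the final levels, because $4n\Lambda<d^*$ and $B_0'$ ends at $d^*$. Moreover,
\begin{equation}\label{eq:levels}
2k\Lambda-Z\le p(B_k)\le2k\Lambda+1,\qquad (2k-2)\Lambda+2<p(C_k)\le(2k-1)\Lambda .
\end{equation}
The $B_k$ and $D_k$ are thus peaks, and the $A_k$ and $C_k$ are valleys.

We call the $2N+1$ agents $B_0$ and $A_n$ \emph{walls} and the $N$ agents $B_n$ \emph{guards}. The \emph{full instance} replaces every guard by $W_2=m_0T+1$ consecutive copies and every wall by $W_1=m_0W_2T+1$ consecutive copies. Let $m$ be its number of agents. Both $m$ and the range of the levels are polynomial in $N$ and $n$, so the corridor has polynomial length.

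\medskip
\noindent\textbf{Delays:} The \emph{delay} of a turn $e$ is $\delta(e)=(t(e)+p(e)-\tau)/2$. For a peak $e$ and a valley $f$ in conflict, (T2) reads
\begin{equation}\label{eq:conflict}
\delta(e)\le\delta(f)\qquad\text{or}\qquad\delta(e)\ge\delta(f)+\text{gap}.
\end{equation}
Define
\[
y_k=\delta(A_k),\qquad x_k=\delta(D_k)-(\Delta+\gamma-3\Lambda).
\]
In the coordinates of block $r+1$, the peak $D_k$ has level $-\Delta'+(2k+2)\Lambda+2$ and delay exactly $x_k$.

\medskip
\noindent\textbf{Conflicts:} The only peaks that lie above a valley of a later block are the $D_j$, and they lie above only valleys $A'_k$ of the next block. Together with \eqref{eq:levels}, this gives the complete list of conflicts:
\begin{itemize}
\item[(i)] $(B_j,A_k)$ for $j\le k$, with gap $\Delta-2(k-j)\Lambda-\theta_j\ge\Delta-\gamma$;
\item[(ii)] $(B_j,C_k)$ for $j\ge k$, with a gap between $\Lambda-Z$ and $\gamma$;
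\item[(iii)] $(D_j,C_k)$ for $j\le k$, with gap $(\Delta+\gamma-3\Lambda)-2(k-j)\Lambda+ku+\varphi_k$;
\item[(iv)] $(D_j,A_k')$ for $j\ge k-1$, with gap $2(j-k+1)\Lambda+2$.
\end{itemize}

\noindent\textbf{Earliest Times:} Condition (T1) is equivalent to
\begin{gather}
\delta(B_k)\ge-ku,\qquad \delta(C_k)\ge-(n+1)u,\label{eq:rel1}\\
y_k\ge\tfrac12(\sigma_k-\tau),\qquad x_0\ge2-(2n+1)\Lambda-nu,\qquad x_k\ge(2k-1)\Lambda+2+(n+1)u-\tau\quad(k\ge1).\label{eq:rel2}
\end{gather}
All right-hand sides in \eqref{eq:rel2} lie in $[-\tau,0]$.

\medskip
\noindent\textbf{Lateness:} If a turn $e$ displaces an agent with final level $d$, we call $t(e)+|p(e)-d|-T$ the \emph{lateness} that it causes. Since $T=\tau+2\Delta$, we obtain the following values.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Turn & Final level $d$ & Lateness\\ \hline
$B_0$ & that of $B_0$ & $2\delta(B_0)-2Z$ ($2\delta(B_0)$ in block 1)\\
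$B_k$, $k\ge1$ & $0$ & $2\delta(B_k)-2\Delta$\\
$A_k$ & $0$ & $2y_k-4k\Lambda$\\
$A_n$ & $4n\Lambda$ & $2y_n$\\
$D_k$ & $d^*$ & $2x_k-2Z$\\
$C_k$ & $4n\Lambda$ or $d^*$ & $2\delta(C_k)-2p(C_k)+d-2\Delta$\\ \hline
\end{tabular}
\end{center}

\subsection{Correctness of the Reduction}

\begin{lemma}\label{lem:yes}
If the threshold system has a normal solution, then the full instance has a solution with makespan at most $T$.
\end{lemma}

\begin{proof}
Copies of an agent can share a level function, so it suffices to consider the basic instance. Use the values $x_k$ and $y_k$ of the normal solution for $D_k$ and $A_k$. Call $k$ \emph{active} if $k=0$ or $y_k>\theta_k$, and set
\[
\bigl(\delta(B_k),\delta(C_k)\bigr)=
\begin{cases}(-ku,\,-ku)&\text{if $k$ is active,}\\ (\Delta,\,-(k+1)u)&\text{otherwise.}\end{cases}
\]
In block $N+1$, set $\delta(B_0)=0$. All times are integers, and \eqref{eq:rel1} and \eqref{eq:rel2} hold. We check \eqref{eq:conflict} for each type of conflict.

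(i) If $j$ is active, then $\delta(B_j)\le0\le y_k$. Otherwise, the second alternative requires $y_k\le\theta_j+2(k-j)\Lambda$. This holds for $j=k$ because $k$ is not active, and for $j<k$ because $y_k\le Z$.

(ii) If $j$ is active, then $\delta(B_j)=-ju\le\delta(C_k)$, both for $j=k$ and for $j>k$. Otherwise, $\delta(B_j)-\delta(C_k)\ge\Delta>\gamma$.

(iii) The second alternative requires $x_j-\delta(C_k)-ku\ge\varphi_k-2(k-j)\Lambda$. For $j<k$, the left side is nonnegative and the right side is negative. For $j=k$ active, it reads $x_k\ge\varphi_k$, which holds by (S1) or by $x_0=Z$. For $j=k$ not active, it follows from $u>\varphi_k$.

(iv) This follows from (S2) for $j\ge k$ and from (S3) for $j=k-1$.

We thus have a timetable. A turn causes its largest lateness for its own agent, since the final levels are sorted. By the table, this lateness is at most 0. Here, we use $y_n=0$ for $A_n$ and the bound $4\Lambda+2\gamma-2\Delta<0$ for $C_k$. By (T1), the term $|s_j-d_j|$ in \eqref{eq:F} is at most the term of the agent's own turn. Hence all $F_j\le T$, and Lemma~\ref{lem:time} applies.
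\end{proof}

\begin{lemma}\label{lem:no}
If the full instance has a solution with flowtime at most $mT$, then the threshold system has a real solution.
\end{lemma}

\begin{proof}
Of each wall and guard, keep only a copy with the smallest finish time. This gives a solution of the basic instance and, by Lemma~\ref{lem:time}, a timetable. Let $\xi(a_j)=F_j-T$. This is an integer, it is at least $-T$, and it is at least every lateness caused for $a_j$. The flowtime bound gives
\begin{equation}\label{eq:sum}
W_1\sum_{\text{walls}}\xi+W_2\sum_{\text{guards}}\xi+\sum_{\text{others}}\xi\le0 .
\end{equation}
Since $W_1>m_0W_2T$, it follows that $\sum_{\text{walls}}\xi\le0$. We show that the values $x_k$ and $y_k$ of the timetable solve the system. Each step is carried out for all blocks before the next one.

\emph{Step 1: $y_k\ge\delta(B_0)\ge0$.} By \eqref{eq:rel1} and \eqref{eq:rel2}, we have $\xi(B_0)\ge-2Z$ and $\xi(A_n)\ge2y_n\ge-4N\gamma$. Every wall thus has $\xi\le8N^2\gamma$. Hence
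\[
\delta(B_0)-y_k\le4N^2\gamma+Z+2N\gamma<\Delta-\gamma,
\]
and conflict $(B_0,A_k)$ forces $y_k\ge\delta(B_0)\ge0$. In particular, $\xi(A_n)\ge0$. The bound for every wall now improves to $\xi\le2(N+1)Z$. Since $A_n$ displaces itself and $D_k$ displaces $B_0'$, we obtain
\begin{equation}\label{eq:eta}
y_n\le\eta,\qquad x_k\le\eta .
\end{equation}

\emph{Step 2: $x_k\ge\delta(C_k)+ku+\varphi_k$.} The valley $C_k$ displaces $A_n$. By \eqref{eq:levels}, we get $2\delta(C_k)-2\Delta+2\Lambda\le\xi(A_n)<2\Lambda$, so $\delta(C_k)<\Delta$. On the other hand, \eqref{eq:rel2} gives $\delta(D_0)\ge\Delta+\Lambda-nu+2>\Delta$. Conflict $(D_0,C_k)$ must therefore satisfy the second alternative of \eqref{eq:conflict}, and
\[
\delta(C_k)\le x_0+2k\Lambda\le\eta+2n\Lambda<\gamma .
\]
By \eqref{eq:rel2}, $\delta(D_k)\ge\Delta-\tau>\gamma$. Thus, conflict $(D_k,C_k)$ also satisfies the second alternative, which is the claim.

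\emph{Step 3: Early peaks.} Call $B_k$ \emph{early} if $\delta(B_k)\le y_n$. In this case, \eqref{eq:rel1} and \eqref{eq:eta} give
\[
\delta(B_k)-\delta(C_k)\le\eta+(n+1)u<\Lambda-Z .
\]
Conflict $(B_k,C_k)$ then forces $\delta(C_k)\ge\delta(B_k)\ge-ku$. By Step 2,
\begin{equation}\label{eq:early}
B_k\text{ is early}\ \Longrightarrow\ x_k\ge\varphi_k .
\end{equation}

\emph{Step 4: All walls have $\xi=0$.} By Step 1, $B_0$ is early. Thus, $x_0\ge Z$ and $\xi(B_0')\ge0$. The wall $B_0$ of block 1 has $\xi\ge2\delta(B_0)\ge0$, and we already know that $\xi(A_n)\ge0$. Since the sum over the walls is at most 0, every term is 0. As $D_k$ displaces $B_0'$, we obtain $x_k\le Z$ for all $k$.

\emph{Step 5: All guards have $\xi=0$.} Since $\varphi_n=Z+1$, the peak $B_n$ is not early by \eqref{eq:early}. Conflict $(B_n,A_n)$ gives $\delta(B_n)\ge y_n+\Delta\ge\Delta$, so $\xi(B_n)\ge0$. By \eqref{eq:sum}, Step 4 and $W_2>m_0T$, all guards have $\xi=0$. Since $B_k$ displaces $B_n$ for $k\ge1$, we obtain
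\begin{equation}\label{eq:B}
\delta(B_k)\le\Delta\qquad(k\ge1).
\end{equation}

\emph{Step 6: $y_k<\Delta-\gamma$.} By \eqref{eq:sum}, the values $\xi$ of the other agents sum to at most 0. Each is at least $-4n\Lambda$. Indeed, $A_n$ displaces $A_k$ and $B_k$ for $1\le k<n$ and has $y_n\ge0$, and $D_0$ displaces all $C_k$ and $D_k$ and has $x_0\ge Z$. Hence $\xi(A_k)\le4n\Lambda m_0$, and $y_k\le2n\Lambda(m_0+1)<\Delta-\gamma$.

\emph{Step 7: The constraints.} Steps 1 and 4 give $y_k\ge0$ and $x_k\le Z$. Suppose that $B_k$ is not early. Conflict $(B_k,A_n)$ and Step 6 give $\delta(B_k)\ge\Delta-\gamma>y_k$. Conflict $(B_k,A_k)$ then gives $\delta(B_k)\ge y_k+\Delta-\theta_k$, so $y_k\le\theta_k$ by \eqref{eq:B}. Together with \eqref{eq:early}, this proves (S1). For $j\ge k$, we have $x_j-y_k'\le Z$, which is less than the gap of conflict $(D_j,A_k')$. This proves (S2). Finally, conflict $(D_{k-1},A_k')$ has gap 2 and is exactly (S3).
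\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:system} to a planar monotone formula, and build the full instance. Every task has two goal locations. If the formula is satisfiable, Lemma~\ref{lem:yes} gives a solution with makespan at most $T$ and flowtime at most $mT$. Otherwise, by Lemma~\ref{lem:no}, every solution has flowtime larger than $mT$ and hence makespan larger than $T$.
\end{proof}

The proof does not use the ends of the corridor, and no agent makes more than $mT$ moves in a solution with flowtime at most $mT$. We may therefore add $mT+1$ locations on each side and connect the new ends to anything. In particular, Theorem~\ref{thm:two} also holds on cycles.

\subsection{Tasks of Unbounded Length}

The shortest common supersequence (SCS) problem asks for a shortest string that contains each of several given strings as a subsequence. It is NP-hard over a binary alphabet \cite{raiha}. If the alphabet is part of the input, it has no polynomial-time constant-factor approximation unless P $=$ NP \cite{jiang}.

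\begin{theorem}\label{thm:long}
Consider MG-TAPF in a corridor with no bound on the number of goal locations per task, for either flowtime or makespan minimization. Unless P $=$ NP, it has no polynomial-time constant-factor approximation. It is NP-hard to solve optimally even if only two locations are unoccupied.
\end{theorem}

\begin{proof}
Take $q$ nonempty strings over $\{1,\dots,h\}$ with total length $L$, and let $\ell^*\le L$ be the length of an SCS. Set
\[
R=4hL,\qquad U=2(R+h)L,\qquad M=hU+1,\qquad W=4LMq .
\]
The corridor has $h$ unoccupied locations, and all agents start and end at level 0. To obtain the task of a string, replace each letter $a$ by $R$ repetitions of the two goal levels $a-1,a$, and append the final goal 0. The instance has $M$ consecutive \emph{groups}, each with one agent per string. They are followed by $W$ extra agents whose only goal is level 0.

All agents can follow one common level function. For each letter $a$ of an SCS, it walks to $a-1$ and then oscillates until it has stepped from $a-1$ to $a$ exactly $R$ times. At the end, it returns to 0. This solution has makespan at most $2(R+h)\ell^*$.

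Now take any solution, and let $T'$ be the largest finish time in the groups. We construct a common supersequence of length at most $T'/(2R)$. If $T'\ge U$, the concatenation of the strings suffices. Otherwise, consider the integers $\sum_{t=1}^{U}z_i(t)\in[0,hU]$. They are nondecreasing in $i$, so they are constant on one of the $M$ groups. By \eqref{eq:order}, all agents of this group have the same level function.

Scan this function in time order. For each $a$, output the letter $a$ at every $R$th step from $a-1$ to $a$. There are at most $T'/2$ upward steps, so we output at most $T'/(2R)$ letters. While an agent visits the $2R$ goals of a letter $a$, the function makes at least $R$ steps from $a-1$ to $a$, and one of them outputs $a$. The output is thus a common supersequence.

When an extra agent is at level 0, so are all agents to its left. Each extra agent therefore has finish time at least $T'$, and the flowtime is at least $WT'$. A $\rho$-approximate solution for either objective thus yields a common supersequence of length at most
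\[
\rho\cdot\frac{W+Mq}{W}\cdot\frac{R+h}{R}\cdot\ell^*=\rho\Bigl(1+\frac1{4L}\Bigr)^2\ell^*<\rho(\ell^*+1).
\]
For constant $\rho$, this is a $2\rho$-approximation of SCS. For $\rho=1$ and $h=2$, it solves binary SCS exactly.
\end{proof}

\section{An Approximation Algorithm}

\subsection{The Doubling Timetable}

The algorithm groups the turns into phases of doubling length, a standard device for latency objectives \cite{blum}. Within a phase, it alternates between peaks and valleys.

For a turn $e$, let $\lambda(e)\ge1$ be the distance that its agent must travel to visit its goals in order up to $e$. The \emph{phase} of $e$ is $\nu(e)=\lceil\log_2\lambda(e)\rceil$. Number the turns of each agent consecutively, beginning with 1 if the first is a peak and with 2 otherwise. Call this number the \emph{rank} $\kappa(e)$. Peaks have odd ranks and valleys have even ranks. An agent has at most $K-1$ turns, so $1\le\kappa(e)\le K$. The algorithm sets
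\[
t(e)=\bigl(K+\kappa(e)\bigr)\,2^{\nu(e)+1}
\]
and returns the paths constructed in the proof of Lemma~\ref{lem:time}.

\subsection{Properties of the Algorithm}

\begin{theorem}\label{thm:approx}
Given a solvable corridor instance with at most $K$ goal locations per task, the algorithm computes a solution in polynomial time. Its finish times satisfy $T_j\le8K\,T_j^*$ for all $j$, where $T_1^*,\dots,T_m^*$ are the finish times of any solution. In particular, it is an $8K$-approximation for both flowtime and makespan.
\end{theorem}

\begin{proof}
The times of phase $\nu$ are multiples of $2^{\nu+1}$ between $(K+1)2^{\nu+1}$ and $K2^{\nu+2}$. The times of earlier phases are at most $K2^{\nu+1}$. Thus, if turns $e$ and $f$ have different pairs $(\nu,\kappa)$, their times are in the lexicographic order of these pairs, and
\[
|t(e)-t(f)|\ge2^{\max(\nu(e),\nu(f))+1}\ge\lambda(e)+\lambda(f).
\]
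Along the turns of one agent, the pairs increase and $t(e)\ge\lambda(e)$. This gives (T1). A peak $e$ of $a_i$ and a valley $f$ of $a_j$ have different ranks. If $i<j$, then
\[
p(e)-p(f)\le s_i+\lambda(e)-s_j+\lambda(f)\le\lambda(e)+\lambda(f),
\]
which gives (T2).

We have $t(e)\le K2^{\nu(e)+2}<8K\lambda(e)$, whereas every timetable schedules $e$ no earlier than $\lambda(e)$. Each term of \eqref{eq:F} is thus at most $8K$ times the same term for any other timetable. Both parts of Lemma~\ref{lem:time} now give $T_j\le8K\,T_j^*$. Since $\lambda(e)\le Kh$, all paths have polynomial length and can be computed in polynomial time.
\end{proof}

\section{Conclusion and Future Work}

Goal sequences make MG-TAPF hard even when there is no assignment to choose and no route to select. In a corridor, the problem is trivial with one goal location per task and NP-hard with two. It has a constant-factor approximation for every fixed bound $K$ on the task length, but none without such a bound unless P $=$ NP.

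Our reduction for two goal locations produces only a small relative gap, and we do not know whether corridors admit an approximation scheme for fixed $K$. The best possible dependence of the approximation factor on $K$ also remains open.

\end{document}
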